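\documentclass[a4paper, 12pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{tikz}
\usetikzlibrary{automata, positioning}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defas}{\coloneqq}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\barrier}{bar}

\title{Limit-sure reachability with small memory in POMDPs can take doubly exponentially many steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

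\begin{document}

\maketitle

\begin{abstract}
A partially observable Markov decision process (POMDP) is limit-sure winning if its target can be reached with probability at least $1-\eps$ for every $\eps>0$.
Asadi, Chatterjee, Saona, and Shafiee proved that deciding this for policies with small memory is NP-complete.
We ask how many steps such policies need.
We construct a blind MDP with $2k+3$ states that is limit-sure winning under memoryless policies, and in which policies with $m$ memory states need
\[
(1/\eps)^{(1+m^{-1/k})^k-1-o(1)}
\]
steps, for fixed $k$ and $m$ as $\eps\to0$.
The exponent is exact whenever $m$ is a $k$-th power.
If $m\le 2^{O(k)}$, then even winning with probability $3/4$ takes a number of steps doubly exponential in $k$.
Conversely, in every $n$-state POMDP that is limit-sure winning under memoryless policies, memoryless policies achieve an exponent of $2^{O(n)}$, and $n^{O(n)}$ memory states with randomized updates achieve an exponent of at most~$1$.
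For this class of POMDPs, and with randomized updates, the worst-case memory needed to make the exponent polynomial in $n$ is therefore $2^{\Theta(n\log n)}$.
\end{abstract}

\section{Introduction}

\paragraph{POMDPs and reachability.}
In a partially observable Markov decision process (POMDP), a controller steers a finite stochastic system while seeing only an observation of its state.
The system is a blind MDP if all states look the same.
We consider the goal of reaching a target state.
The controller wins almost-surely if one policy reaches the target with probability~$1$.
It wins limit-surely if, for every $\eps>0$, some policy reaches the target with probability at least $1-\eps$.

\paragraph{Previous results.}
Without restrictions on the policies, limit-sure winning is undecidable~\cite{GO10}.
Asadi, Chatterjee, Saona, and Shafiee~\cite{ACSS24} proved that it is NP-complete for memoryless policies, and more generally when the number of memory states is constant or polynomial.
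This is also the complexity of almost-sure winning with small memory~\cite{CCD16}.
The witnesses of~\cite{ACSS24} are \emph{rank policies}, which play an action of rank $r$ with probability proportional to $\eps^r$.
The ranks are integers with polynomially many bits.

\paragraph{Significance of the horizon.}
A rank with polynomially many bits may be exponentially large, so a short witness may describe a controller that waits extremely long.
Almost-sure winning has no such drawback: a memoryless almost-sure winning policy reaches the target with probability $1-\eps$ in $O(\log(1/\eps))$ steps.
One would therefore like to strengthen the result of~\cite{ACSS24} so that it yields small ranks and fast controllers, possibly at the price of some additional memory.
We determine this price.
We call $\rho$ the \emph{horizon exponent} for memory $m$ if the best policies with $m$ memory states need about $(1/\eps)^{\rho}$ steps to win with probability $1-\eps$.

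\paragraph{Our contributions.}
Our results concern POMDPs that are limit-sure winning under memoryless policies.
We allow randomized memory updates, so the lower bounds also cover the deterministic updates of~\cite{ACSS24}.
\begin{enumerate}
\item
We nest $k$ copies of the wait-and-commit example of~\cite[Example~1]{ACSS24} to obtain a blind MDP with $2k+3$ states.
Its horizon exponent for memory $m$ is at least $(1+m^{-1/k})^k-1$, with equality if $m$ is a $k$-th power (Theorem~\ref{thm:exponent}).
In particular, rank policy witnesses with polynomial memory need exponential ranks (Corollary~\ref{cor:ranks}).
\item
The slowdown is already present at constant error.
With $2^{O(k)}$ memory states, winning this blind MDP with probability $3/4$ takes $2^{2^{\Omega(k)}}$ steps (Theorem~\ref{thm:constant}).
Note that this much memory can store the support of the belief.
\item
The example is essentially the worst one.
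With $n$ states, ranks up to $8^n$ always suffice, and $n^{O(n)}$ memory states always reduce the horizon exponent to at most~$1$ (Theorem~\ref{thm:general}).
\end{enumerate}
Table~\ref{tab:summary} shows the resulting worst-case bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Number of memory states & Almost-sure & Limit-sure \\
\hline\hline
$1\le m\le 2^{O(n)}$ & $0$ & $\boldsymbol{2^{\Theta(n)}}$ \\
\hline
$m\le n^{\gamma n}$, for fixed $0<\gamma<1/2$ & $0$ & \textbf{at least} $\boldsymbol{2^{\Omega(n^{1-2\gamma})}}$ \\
\hline
$m\ge n^{Cn}$, for a large constant $C$ & $0$ & $\boldsymbol{m^{-\Theta(1/n)}}$ \\
\hline
\end{tabular}
\caption{Worst-case horizon exponent among $n$-state POMDPs that are almost-sure or limit-sure winning under memoryless policies. Bold entries are proved in Corollary~\ref{cor:worst}.}
\label{tab:summary}
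\end{table}

\paragraph{Technical contributions.}
The natural controller for our example devotes a separate counter to each level of nesting.
An arbitrary controller may share its memory between the levels, and we must show that this does not help.
We place the memory states on a line according to the probability of failing at the outermost level.
A martingale argument then finds an interval that contains few memory states compared with the number of inner rounds played entirely inside it.
Conditioning on this interval gives a smaller and more reliable controller with one level fewer.
After $k$ such steps, H\"older's inequality gives the sharp exponent.
For the general upper bounds, we turn a rank policy into a potential on the states.
From this potential we build a recursive program that plays on purpose the rare sequences of actions that the rank policy waits for.

\paragraph{Related works.}
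The closest lower bound that we know is due to Chatterjee, Chmel\'ik, Gupta, and Kanodia~\cite{CCGK16}, who show that almost-sure reachability in POMDPs can require doubly exponential expected time.
Their examples are not won by memoryless policies, and every almost-sure winning policy in them is slow regardless of its memory.
In our example, the bound on memory causes the slowdown.
Doubly exponentially small probabilities are also needed in concurrent reachability games~\cite{HKM09}, where an adversary forces them.
Brice et al.~\cite{BHMST26} extend rank witnesses to team games and bound the ranks by $N^{N/2}$, where $N$ counts the player--state--action triples.
Our rank bound uses Cramer's rule, as do~\cite{ACSS24,BHMST26}, but applies it to a sparse system with $O(n)$ variables.

Using rare random transitions in place of memory goes back to Hellman and Cover~\cite{HC70}.
Our counters produce discrete Erlang waiting times.
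For a single waiting time, these are the least variable ones with a given number of states; see~\cite{AS87} for continuous time and~\cite{OMBBV26} for discrete time.
Theorem~\ref{thm:exponent} is a statement of a similar kind for the lower tails of nested waiting times.
Our potentials express the hierarchy of cycles of a perturbed Markov chain~\cite{FW12,Sol03} as a max-balanced weighting~\cite{SS91}.
The nested loops of our recursive program are inspired by the iteration operator of the Markov monoid~\cite{FGKO15,Fij17}.

\section{Preliminaries}

\paragraph{Notation.}
We write $[k]$ for $\{1,\dots,k\}$, $x^+$ for $\max\{x,0\}$, and $\Delta(X)$ for the distributions over $X$.
Logarithms have base~$2$.

\paragraph{POMDPs.}
A POMDP $P=(\S,\A,\delta,\Z,o,s_0)$ consists of finite sets of states $\S$, actions $\A$, and observations $\Z$, transitions $\delta\colon\S\times\A\to\Delta(\S)$, an observation map $o\colon\S\to\Z$, and an initial state $s_0$.
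It is a \emph{blind MDP} if $|\Z|=1$.
We fix an absorbing target state $\top\ne s_0$.

\paragraph{Policies with memory.}
A policy with memory $m$ consists of a set $\M$ of at most $m$ memory states, an initial memory state, and a map $\sigma\colon\M\times\Z\to\Delta(\A\times\M)$.
At each step, this map draws the action and the next memory state.
The policy is \emph{memoryless} if $m=1$.
A POMDP is \emph{limit-sure winning under memoryless policies} if the supremum, over these policies, of the probability of reaching $\top$ is~$1$.

\paragraph{Rank policies.}
A rank policy with memory $m$ specifies, for each element of $\M\times\Z$, a nonempty subset of $\A\times\M$ and a nonnegative integer rank for each member of that subset.
Given $\eps>0$, it chooses a member of rank $r$ with probability proportional to $\eps^r$.
It is a \emph{witness} if its probability of reaching $\top$ tends to $1$ as $\eps\to0^+$.

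\paragraph{Horizon and horizon exponent.}
The horizon $H_m(P,\eps)$ is the least $H$ such that some policy with memory $m$ reaches $\top$ within $H$ steps with probability at least $1-\eps$.
The policy may depend on $\eps$ arbitrarily.
The horizon exponent is
\[
\rho_m(P)\defas\limsup_{\eps\to0^+}\frac{\log H_m(P,\eps)}{\log(1/\eps)}\,.
\]

\section{Horizon Complexity}

We begin with the family of blind MDPs behind all our lower bounds.

\begin{example}[Nested waiting]
\label{ex:nested}
For $k\ge1$, the blind MDP $P_k$ has actions $[k+1]$ and states $s_0$, $\top$, $\bot$, and $(i,0),(i,1)$ for $i\in[k]$.
The states $\top$ and $\bot$ are absorbing.
At level $i$, the transitions are as follows (see Figure~\ref{fig:level}).
\begin{itemize}
\item An action $a<i$ does not change the state.
\item The action $i$ moves $(i,0)$ to $(i,1)$ with probability $1/2$, and otherwise does not change the state.
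\item An action $a>i$ moves $(i,0)$ to $\bot$. It moves $(i,1)$ to $(i,0)$ if $a\le k$, and to $\top$ if $a=k+1$.
\end{itemize}
Finally, $\delta(s_0,a)\defas\frac1k\sum_{i\in[k]}\delta((i,0),a)$, so the play behaves as if it started in $(i,0)$ for a hidden, uniformly random level $i$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[node distance=2.2cm]
\node (u) [state] {$(i,0)$};
\node (v) [state, right=of u] {$(i,1)$};
\node (b) [state, left=of u] {$\bot$};
\node (t) [state, right=of v] {$\top$};
\path [-stealth, thick]
(u) edge [loop above] node {$a\le i$} ()
(v) edge [loop above] node {$a\le i$} ()
(u) edge [bend left, above] node {$a=i$} (v)
(v) edge [bend left, below] node {$i<a\le k$} (u)
(u) edge [above] node {$a>i$} (b)
(v) edge [above] node {$a=k+1$} (t);
\end{tikzpicture}
\caption{Level $i$ of $P_k$. Action $i$ means waiting, and every larger action means committing.}
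\label{fig:level}
\end{figure}

\paragraph{Main source of the slowdown.}
The controller must play $i$ between any two larger actions.
If a memoryless policy plays larger actions about $N$ times, then, as in the birthday paradox, it must play $i$ about $N^2/\eps$ times.
Each level thus doubles the exponent.
A counter with $j$ states at one level reduces the factor for that level from $2$ to $1+1/j$.
Our main result shows that no use of $j^k$ memory states gives a better exponent than $k$ such counters.

\begin{theorem}
\label{thm:exponent}
For every $k\ge1$, the blind MDP $P_k$ is limit-sure winning under memoryless policies.
For every $m\ge1$,
\[
\rho_m(P_k)\ge\bigl(1+m^{-1/k}\bigr)^k-1\,,
\]
even with $\liminf$ in place of $\limsup$ in the definition of $\rho_m$.
Equality holds if $m^{1/k}$ is an integer.
\end{theorem}

\begin{theorem}
\label{thm:constant}
Fix $C\ge1$.
As $k\to\infty$, we have $H_m(P_k,1/4)\ge2^{2^{\Omega(k)}}$ for $m\le C^k$, and $H_m(P_k,1/4)\ge2^{2^{\Omega(\sqrt k)}}$ for $m\le k^{k/100}$.
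\end{theorem}

\begin{theorem}
\label{thm:general}
Let $P$ be a POMDP with $n$ states that is limit-sure winning under memoryless policies, and let $p$ be its least positive transition probability.
\begin{enumerate}
\item[(a)] There is a memoryless rank policy witness with ranks at most $8^n$, and $\rho_1(P)\le n8^n$.
\item[(b)] For every integer $b\ge1$ there is $m\le(bn)^{O(n)}$ such that, for all $\eps\in(0,1)$,
\[
H_m(P,\eps)\le(bn/p)^{O(n^2)}\,\eps^{-1/b}\log(2/\eps)\,.
\]
The implied constants are absolute. In particular, $\rho_m(P)\le1/b$.
\end{enumerate}
\end{theorem}

After recalling a few tools, we prove the lower bounds and then the upper bounds.
We end with the consequences for ranks and for the worst case.

\subsection{Previous Concepts}
\label{sec:previous}

\paragraph{Blind version of a POMDP.}
The blind version $P'$ of $P$ has the same states and has actions $\A\times\Z$.
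The action $(a,z)$ acts as $a$ in states with observation $z$, and leaves all other states unchanged.
We use the following result only for Theorem~\ref{thm:general}.

\begin{theorem}[{\cite[Lemmas 1 and 6]{ACSS24}}]
\label{thm:source}
If $P$ is limit-sure winning under memoryless policies, then $P'$ has a memoryless rank policy witness.
\end{theorem}

Every policy for $P'$ gives a policy for $P$ with the same memory.
On observing $z$, simulate the former until it proposes an action $(a,z)$, then play $a$ and keep the resulting memory state.
In the event that it never proposes such an action, act arbitrarily.
This only deletes idle steps, so $H_m(P,\eps)\le H_m(P',\eps)$.
A memoryless rank policy witness for $P'$ becomes one for $P$ with no larger ranks.

\paragraph{Product inequality.}
By H\"older's inequality, for $u,x_1,\dots,x_k\ge0$,
\begin{equation}
\label{eq:holder}
\prod_{i\in[k]}(u+x_i)\ge\Bigl(u+\prod_{i\in[k]}x_i^{1/k}\Bigr)^k\,.
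\end{equation}

\paragraph{Tail bound.}
Suppose that a Markov chain stops after at most $T$ steps in expectation from every state.
By Markov's inequality, each window of $\lfloor 2T\rfloor$ steps stops it with probability at least $1/2$.
Hence it stops within $2T\lceil\log(2/\eps)\rceil$ steps with probability at least $1-\eps/2$.

\subsection{Lower Bound}

The proof has four steps.
\begin{enumerate}
\item We view a policy for $P_k$ as a generator of random words (Lemma~\ref{lem:generator}).
\item We remove the outermost level by restricting a generator to a set of states (Lemma~\ref{lem:restrict}).
\item We find a set of states that is small compared with how often it is used (Lemma~\ref{lem:interval}).
\item We iterate over the levels (Proposition~\ref{prop:lower}).
\end{enumerate}

\paragraph{Tests.}
Consider a word over $[k+1]$ that ends at its first letter $k+1$.
Mark each letter as \emph{effective} independently with probability $1/2$.
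For $i\in[k]$, cut the word after every letter larger than $i$.
The word \emph{passes test $i$} if each piece contains an effective letter $i$.
The marks model the coin tosses of $P_k$.
Thus, given the hidden level $i$, the target is reached within $H$ steps exactly when $k+1$ is played within $H$ steps and the word played up to its first occurrence passes test $i$.

\paragraph{Generators.}
A \emph{generator} $G$ of order $k\ge0$ is a finite Markov chain, with an initial distribution, whose transitions emit letters in $[k+1]$.
Transitions that emit $k+1$, and only those, enter a terminal state $\dagger$, which is not counted as a state of $G$.
We require that $\dagger$ is reached almost surely from every state.
Let $\len(G)$ be the expected length of the emitted word, and $\err(G)$ the probability that it fails some test.
A generator of order $0$ has at least one state and has length~$1$.

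The following result turns policies into generators.

\begin{lemma}
\label{lem:generator}
Let $I\subseteq[k]$ be nonempty, and consider a policy with memory $m$ for $P_k$.
Suppose that, with probability at least $\pi$, it plays $k+1$ within $H$ steps and passes all tests in $I$.
Then, for every $\eta\in(0,1]$, there is a generator $G$ of order $|I|$ with at most $m$ states such that
\[
\err(G)\le1-\pi(1-\eta)\qquad\text{and}\qquad\len(G)\le H+(1-\pi)H/\eta\,.
\]
\end{lemma}

\begin{proof}
Since $P_k$ is blind, the policy is a Markov chain on its memory states that emits actions.
Write $I=\{i_1<\dots<i_t\}$.
Rename each action $a$ to the least $u$ with $a\le i_u$, or to $t+1$ if there is none, and stop at the first letter $t+1$.
The letters larger than $i_u$ become exactly the letters larger than $u$, and $i_u$ becomes $u$.
So the new word passes test $u$ whenever the old word passes test $i_u$.

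Next, at each step, independently with probability $\eta/H$, override the transition and emit $t+1$.
The result is a generator.
With probability at least $1-\eta$, none of the first $H$ steps is overridden, which bounds the error.
The length exceeds $H$ with probability at most $1-\pi$, and in that case the expected remaining length is at most $H/\eta$.
\end{proof}

\paragraph{Blocks.}
Let $G$ have order $k\ge1$ and set of states $\M$.
Cut its run into \emph{blocks} after every letter $k$ or $k+1$.
The states of a block are those from which its letters are emitted.
A block is \emph{sound} if it passes tests $1,\dots,k-1$, and \emph{live} if all earlier blocks are sound.
The whole word passes all tests if and only if all blocks are sound and some letter $k$ is effective.
For $\nu\in\M$, let $f(\nu)$ be the expected number of live blocks that start in $\nu$.
For $D\subseteq\M$, let $F(D)$ be the expected number of live blocks whose states all lie in $D$.

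The following result shows that blocks played often must be reliable and short.

\begin{lemma}
\label{lem:restrict}
If $F(D)>0$, then there is a generator $G'$ of order $k-1$ with at most $|D|$ states such that $\err(G')\le\err(G)/F(D)$ and $\len(G')\le\len(G)/F(D)$.
\end{lemma}

\begin{proof}
Let $h(\mu)$ be the probability that a block started in $\mu$ stays in $D$.
By the Markov property, $F(D)=\sum_\nu f(\nu)h(\nu)$.
We define $G'$ as a Doob transform on the states with $h>0$.
It starts in $\nu$ with probability $f(\nu)h(\nu)/F(D)$.
The probability of a transition from $\mu$ to $\mu'$ with a letter smaller than $k$ is multiplied by $h(\mu')/h(\mu)$.
The probability of a transition from $\mu$ with letter $k$ or $k+1$ is divided by $h(\mu)$, and this transition now emits $k$ and terminates.
By the definition of $h$, the new probabilities sum to one.

These factors telescope along a block.
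Hence the probability that $G'$ produces a given block inside $D$ is the expected number of live occurrences of that block in $G$, divided by $F(D)$.
In particular, $G'$ terminates almost surely, and the bound on its length follows.
A run of $G$ has at most one block that is live and unsound, and has one only if it fails a test.
This gives the bound on the error.
\end{proof}

The following result is the core of the lower bound.

\begin{lemma}
\label{lem:interval}
For every $\theta\in(0,1)$ there is a constant $c=c(\theta)>0$ with the following property.
Let $G$ be a generator of order $k\ge1$ with at most $m$ states and $\err(G)\le2^{-Y}$, where $Y\ge c$.
Then there are $D\subseteq\M$ and $\gamma\ge0$ such that
\[
F(D)\ge2^{\gamma}\qquad\text{and}\qquad|D|\le m\,\frac{\gamma+c}{\theta Y}\,.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Place a state at position $\psi$ if test $k$ fails from it with probability $2^{-\psi}$.
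A run must descend from position about $Y$ to position $0$, and a block descends by $t$ with probability $O(2^{-t})$.
To cross a point $y$ from distance $t$, the run therefore needs about $2^t$ attempts.
A concave transformation shows that only blocks that stay near their starting position need to be counted.
We choose $y$ so that every interval starting at $y$ contains at most its proportional share of the states.
\end{proof}

\begin{proof}
Fix $\theta<\beta<\alpha<1$.
Choose positive integers $\omega$ and then $g$ so large that
\begin{equation}
\label{eq:constants}
2^{\alpha}\bigl(2^{-\alpha\omega}+2^{(1-\omega)(1-\alpha)}\bigr)\le1
\qquad\text{and}\qquad
g>\frac{2^{\omega+2}}{(1-2^{-\alpha})(1-2^{\beta-\alpha})}\,.
\end{equation}
Put $c\defas(2\omega+g+2/\alpha)/(\beta-\theta)$ and $Y'\defas Y-\omega-g-2/\alpha$.
Since $Y\ge c$, we have $\beta Y'\ge\theta Y>0$.

Let $v(\mu)\in(0,1]$ be the probability that no effective letter $k$ is emitted when starting from $\mu$.
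Set $v(\dagger)\defas1$ and $\psi\defas-\log v$.
By test $k$, the initial state $\mu_0$ satisfies $\EE\,v(\mu_0)\le2^{-Y}$.
Call $\nu\in\M$ \emph{steady} if, with probability at least $2^{-\omega}$, every state $\mu$ of a block started in $\nu$ satisfies $|\psi(\mu)-\psi(\nu)|\le\omega$.

\emph{Step 1: one block.}
Consider a block started in $\nu$, and let $\nu'\in\M\cup\{\dagger\}$ be the state after it.
We claim that
\begin{equation}
\label{eq:drift}
\EE_\nu\,v(\nu')^\alpha\le
\begin{cases}
2\,v(\nu)^\alpha&\text{if $\nu$ is steady,}\\
v(\nu)^\alpha&\text{otherwise.}
\end{cases}
\end{equation}
Let $V\defas v(\nu')/2$ if the block ends with $k$, and $V\defas1$ if it ends with $k+1$.
The values of $v$ along the block, followed by $V$, form a bounded martingale, and $v(\nu')\le2V$.
The first case follows from Jensen's inequality.

Suppose that $\nu$ is not steady.
Let $A$ be the event that the block has a state with $|\psi-\psi(\nu)|>\omega$, and that the first such state has $\psi>\psi(\nu)+\omega$.
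Optional stopping gives $\EE_\nu[V;A]\le2^{-\omega}v(\nu)$.
It also shows that the first such state has $\psi<\psi(\nu)-\omega$ with probability at most $2^{-\omega}$.
So the complement of $A$ has probability at most $2^{1-\omega}$.
Applying H\"older's inequality on $A$ and on its complement, we get
\[
\EE_\nu V^\alpha\le\bigl(2^{-\omega}v(\nu)\bigr)^\alpha+v(\nu)^\alpha\,2^{(1-\omega)(1-\alpha)}\,.
\]
With~\eqref{eq:constants}, this proves the second case.

\emph{Step 2: crossing a point.}
Fix $y\in[0,Y-2/\alpha]$ and let $U(\mu)\defas\min\{1,(2^yv(\mu))^\alpha\}$.
Consider the drift $\EE_\nu U(\nu')-U(\nu)$.
It is nonpositive if $\psi(\nu)\le y$, because then $U(\nu)=1$.
If $\psi(\nu)>y$, then by~\eqref{eq:drift} it is at most $U(\nu)$ for steady $\nu$, and nonpositive for all other $\nu$.

By Jensen's inequality, $\EE\,U(\mu_0)\le2^{-\alpha(Y-y)}\le1/4$.
With probability at least $1-2^{-Y}\ge3/4$, the last live block leads to $\dagger$, where $U=1$.
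Thus the expected total change of $U$ over the live blocks is at least $1/2$.
The number of blocks has finite expectation, so this change is the sum of the drifts weighted by $f$.
Therefore,
\begin{equation}
\label{eq:crossing}
\sum_{\nu\text{ steady},\ \psi(\nu)>y}f(\nu)\,2^{-\alpha(\psi(\nu)-y)}\ge\frac12\,.
\end{equation}

\emph{Step 3: choosing the point.}
We argue as in Riesz's rising sun lemma.
The function $y\mapsto|\{\mu\in\M:\psi(\mu)\le y\}|-my/Y'$ on $[0,\infty)$ is upper semicontinuous, nonnegative at $0$, and negative for $y>Y'$.
It attains its maximum at some $y_0\in[0,Y']$.
Put $z\defas y_0+\omega+g\le Y-2/\alpha$ and, for integers $t\ge0$,
\[
D_t\defas\{\mu\in\M:y_0<\psi(\mu)\le z+t+\omega\}\,.
\]
The maximality at $y_0$ gives $|D_t|\le m(t+2\omega+g)/Y'$.

\emph{Step 4: choosing the interval.}
Sum~\eqref{eq:crossing} over $y=z,z-1,\dots,z-g+1$, and bound the geometric series that arises for each $\nu$.
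This gives
\[
\frac g2\,(1-2^{-\alpha})\le\sum_{\nu\text{ steady},\ \psi(\nu)>y_0+\omega}f(\nu)\,2^{-\alpha(\psi(\nu)-z)^+}\,.
\]
Group the states in this sum by $t=\lceil(\psi(\nu)-z)^+\rceil$.
A block started in a state of group $t$ stays in $D_t$ with probability at least $2^{-\omega}$.
So the right-hand side is at most $2^{\omega+1}\sum_{t\ge0}2^{-\alpha t}F(D_t)$.
By the choice of $g$, some $t$ has $F(D_t)\ge2^{\beta t}$.
Take $D\defas D_t$ and $\gamma\defas\beta t$.
Then $|D|\le m(\gamma+c)/(\beta Y')\le m(\gamma+c)/(\theta Y)$.
\end{proof}

Iterating the last two lemmas gives a bound whose constant depends on neither $k$ nor $m$.

\begin{proposition}
\label{prop:lower}
Let $\theta\in(0,1)$ and $Y\ge c=c(\theta)$.
Every generator $G$ of order $k\ge1$ with at most $m$ states and $\err(G)\le2^{-Y}$ satisfies
\[
\log\len(G)\ge Y\Bigl(\bigl(1+\theta m^{-1/k}-c/Y\bigr)^k-1\Bigr)\,.
\]
\end{proposition}

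\begin{proof}
Let $G_k\defas G$ and $Y_k\defas Y$.
For $i=k,\dots,1$, apply Lemma~\ref{lem:interval} to $G_i$ and $Y_i$ to obtain a set and a number $\gamma_i\ge0$.
Lemma~\ref{lem:restrict} then gives a generator $G_{i-1}$ of order $i-1$.
With $Y_{i-1}\defas Y_i+\gamma_i$, we have $\err(G_{i-1})\le2^{-Y_{i-1}}$ and $\len(G_{i-1})\le2^{-\gamma_i}\len(G_i)$.
The number of states is multiplied by at most $x_i/\theta$, where $x_i\defas(\gamma_i+c)/Y_i$.

Since $G_0$ has length $1$, we have $\log\len(G)\ge\sum_i\gamma_i=Y_0-Y$.
Since $G_0$ has at least one state, $\prod_ix_i\ge\theta^k/m$.
Using $Y_i\ge Y$ and~\eqref{eq:holder},
\[
\frac{Y_0}{Y}=\prod_{i\in[k]}\Bigl(1+\frac{\gamma_i}{Y_i}\Bigr)
\ge\prod_{i\in[k]}\Bigl(1-\frac cY+x_i\Bigr)
\ge\Bigl(1-\frac cY+\theta m^{-1/k}\Bigr)^k\,.\qedhere
\]
\end{proof}

At constant error, a policy may give up on some levels altogether.
We handle this by selecting a subset of the levels and using most of them to reduce the error.

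\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $k$ be large, and consider a policy with memory $m$ that wins within $H$ steps with probability at least $3/4$.
Let $J$ be the random set of tests that it passes, with $J=\emptyset$ if it does not play $k+1$ within $H$ steps.
Then $\EE|J|\ge3k/4$.
Put $\ell\defas\lfloor k/48\rfloor$.
By Jensen's inequality, a uniformly random set $I\subseteq[k]$ of size $4\ell$ is contained in $J$ with probability at least
\[
\EE\Bigl[\bigl((|J|-4\ell)^+/k\bigr)^{4\ell}\Bigr]\ge(3/4-1/12)^{4\ell}=(2/3)^{4\ell}\,.
\]
Fix a set $I$ that achieves this bound.
Lemma~\ref{lem:generator} with $\eta=1/2$ gives a generator of order $4\ell$ and length at most $3H$.
Its odds of success, defined as $1/\err-1$, are at least $\frac12(2/3)^{4\ell}$.

A run that passes all tests has at least two live blocks, so every generator $G$ of positive order has $F(\M)\ge2-\err(G)$.
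Lemma~\ref{lem:restrict} with $D=\M$ gives $\err(G')\le\err(G)/(2-\err(G))$.
It therefore at least doubles the odds, without increasing the length or the number of states.
After $3\ell$ applications, the order is $\ell$ and the odds are at least $\frac12(128/81)^\ell\ge2^{\ell/2}$.
Proposition~\ref{prop:lower} with $\theta=1/2$ and $Y=\ell/2$ now yields
\[
\log(3H)\ge\frac\ell2\Bigl(\bigl(1+\tfrac12m^{-1/\ell}-2c/\ell\bigr)^\ell-1\Bigr)\,.
\]
Since $\ell\ge k/50$, we have $m^{-1/\ell}\ge C^{-50}$ if $m\le C^k$, and $m^{-1/\ell}\ge k^{-1/2}$ if $m\le k^{k/100}$.
Both claims follow.
\end{proof}

\subsection{Upper Bound}

We first match the lower bound on $P_k$, and then turn to arbitrary POMDPs.

\begin{lemma}
\label{lem:counters}
For all integers $j,k\ge1$ and all $\eps\in(0,1)$,
\[
H_{j^k}(P_k,\eps)\le2\lceil\log(2/\eps)\rceil\,\bigl(4j^j/\eps\bigr)^{(1+1/j)^k-1}\,.
\]
\end{lemma}

\begin{proof}
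The policy keeps one counter modulo $j$ per level, initially $0$.
Each step begins by consulting level $1$.
When level $i\le k$ is consulted, it increments its counter with probability $q_i$.
If the counter thereby wraps around, then level $i+1$ is consulted.
Otherwise action $i$ is played.
When level $k+1$ is consulted, action $k+1$ is played.

The number $K_i$ of consultations of level $i$ per wrap is a sum of $j$ independent geometric variables with parameter $q_i$.
Let $N_i$ be the expected number of consultations of level $i$ until $k+1$ is played.
Different levels use independent coins, so $N_{k+1}=1$ and $N_i=jN_{i+1}/q_i$.
Test $i$ has $N_{i+1}$ pieces in expectation, and the number of letters $i$ in a piece is distributed as $K_i-1$.
Hence test $i$ fails with probability at most
\[
N_{i+1}\,\EE\,2^{1-K_i}=2N_{i+1}\Bigl(\frac{q_i}{1+q_i}\Bigr)^j\le2N_{i+1}q_i^j\,.
\]
For $i=k,\dots,1$, choose $q_i\defas(\eps/(4N_{i+1}))^{1/j}$, so that this bound equals $\eps/2$.
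With $Q\defas4j^j/\eps$, we get $QN_i=(QN_{i+1})^{1+1/j}$, and so $N_1=Q^{(1+1/j)^k-1}$.
Starting from other counter values only shortens the first wraps.
The expected time until $k+1$ is played is thus at most $N_1$ from every memory state, and the tail bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Lemma~\ref{lem:counters} gives the upper bound for $m=j^k$.
For $j=1$, it shows that $P_k$ is limit-sure winning under memoryless policies.

For the lower bound, let $\eps$ be small and $H\defas H_m(P_k,\eps)$.
The hidden level is uniform, so a union bound shows that Lemma~\ref{lem:generator} applies with $I=[k]$ and $\pi=1-k\eps$.
With $\eta=k\eps$, it gives a generator with error at most $2k\eps$ and length at most $2H$.
Apply Proposition~\ref{prop:lower} with $Y=\log(1/(2k\eps))$ and divide by $\log(1/\eps)$.
Letting $\eps\to0^+$ and then $\theta\to1$ proves the claim.
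\end{proof}

It remains to prove Theorem~\ref{thm:general}.
By Section~\ref{sec:previous}, we may assume that $P$ is blind and has a memoryless rank policy witness.
We proceed as follows.
\begin{enumerate}
\item We describe witnesses by potentials on the states (Lemma~\ref{lem:certificate}).
\item We show that the ranks can be chosen at most $8^n$ (Lemma~\ref{lem:small}).
\item We construct short programs that can increase the potential and do not decrease it (Lemma~\ref{lem:escape}).
\item We nest these programs into a fast policy (Lemma~\ref{lem:routines}).
\end{enumerate}

\paragraph{Certificates.}
Consider a set of states $W\ni s_0,\top$, a set of actions $\A'$, ranks $r\colon\A'\to\ZZ$ with minimum $0$, and a \emph{potential} $\varphi\colon W\setminus\{\top\}\to\ZZ$.
Set $\varphi(\top)\defas\infty$.
An \emph{edge} is a triple $(s,a,t)$ with $s\in W\setminus\{\top\}$, $a\in\A'$, and $\delta(s,a)(t)>0$.
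Its \emph{weight} is $\varphi(s)-r(a)$.
These data form a \emph{certificate} if the following conditions hold.
\begin{enumerate}
\item[(C1)] Edges of nonnegative weight end in $W$, and every state of $W$ has a path of such edges to $\top$.
\item[(C2)] Every edge of weight $\lambda>0$ lies on a cycle of edges of weight at least $\lambda$.
\end{enumerate}

\begin{lemma}
\label{lem:certificate}
The blind MDP $P$ has a certificate.
Conversely, the rank policy of any certificate uses an edge of negative weight with probability $O(\eps)$, and hence is a witness.
\end{lemma}

\begin{proof}
We use conservation of flow: the expected number of exits from a set $X$ of transient states equals the expected number of entries into $X$, plus $1$ if $s_0\in X$.

Take a witness with support $\A'$ and ranks $r$, shifted to have minimum $0$.
Let $\S'$ be the set of states other than $\top$ that, under this policy, are reachable from $s_0$ and can reach $\top$.
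The expected number of visits to $s\in\S'$ is a positive rational function of $\eps$, so it is $\Theta(\eps^{-\varphi(s)})$ for an integer $\varphi(s)$.
Define edges from $\S'$ and their weights as above.
An edge of weight $\lambda$ is used $\Theta(\eps^{-\lambda})$ times in expectation.
Thus edges that leave $\S'$ have weight at most $0$.
Since the policy is a witness, their weight is negative unless they end in $\top$.
Let $W\subseteq\S'\cup\{\top\}$ be the set reachable from $s_0$ by edges of nonnegative weight.

For (C1), let $X$ be the set reachable from some $t\in W$ by edges of nonnegative weight.
If $\top\notin X$, then the expected number of exits from $X$ tends to $0$.
This is impossible, because $s_0\in X$ or an edge of nonnegative weight enters $X$.
For (C2), let $(s,a,t)$ have weight $\lambda>0$, and let $X\subseteq\S'$ be the set reachable from $t$ by edges of weight at least $\lambda$.
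If $s\notin X$, then $X$ has $\Omega(\eps^{-\lambda})$ entries and $o(\eps^{-\lambda})$ exits, which is impossible.

Conversely, take a certificate.
In the Markov chain of its rank policy, replace all edges of negative weight by self-loops.
By (C1), this modified chain stays in $W$ and reaches $\top$ almost surely.
Write its expected number of visits to $s\ne\top$ as $\Theta(\eps^{-\varphi'(s)})$, with $\varphi'(s)=-\infty$ if $s$ is never visited.
Suppose that $\xi\defas\max(\varphi'-\varphi)$ is positive, and let $X$ be the set where it is attained.
Let $\lambda$ be the largest weight of an edge leaving $X$.
By (C1), $\lambda\ge0$, so $X$ has $\Omega(\eps^{-\lambda-\xi})$ exits.
By (C2), edges entering $X$ have weight at most $\lambda$, so $X$ has $o(\eps^{-\lambda-\xi})$ entries.
This contradicts conservation of flow, and hence $\varphi'\le\varphi$.
The two chains agree until an edge of negative weight is chosen.
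Each such edge $(s,a,t)$ is chosen $O(\eps^{r(a)-\varphi(s)})=O(\eps)$ times in expectation in the modified chain.
\end{proof}

\paragraph{Classes.}
For an integer $\lambda\ge0$, the \emph{$\lambda$-classes} are the connected components of the undirected graph on $W$ formed by the edges of weight at least $\lambda$.
By (C1), the only $0$-class is $W$.
By (C2), for $\lambda\ge1$, each $\lambda$-class is strongly connected by edges of weight at least $\lambda$, and $\{\top\}$ is a $\lambda$-class.

\begin{lemma}
\label{lem:small}
There is a certificate with ranks at most $8^n$.
\end{lemma}

\begin{proof}
We first reduce the number of actions.
Suppose that a $\lambda$-class is the union of $g$ classes of level $\lambda+1$.
If $\lambda\ge1$, select at most $2(g-1)$ edges of weight $\lambda$ that strongly connect these $g$ classes, namely an in-tree and an out-tree with a common root.
If $\lambda=0$, select an in-tree rooted at $\{\top\}$.
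In total, at most $2(n-1)$ edges are selected.
Discard the actions that label no selected edge.
Every class of positive level stays strongly connected and every state still reaches $\top$, so (C1) and (C2) still hold.

Now regard $\varphi$ and $r$ as at most $3(n-1)$ variables.
For weights $w,w'$ of edges, impose all those inequalities of the forms $w\le w'$, $w\ge0$, $w\le0$, and $w\le-1$ that currently hold.
Every integer solution satisfies (C1) and (C2).
Each row of this system, including its right-hand side, has Euclidean norm at most~$2$.
A minimal face of the polyhedron of solutions contains a point given by Cramer's rule.
Multiplying this point by the absolute value of the denominator gives an integer solution.
By Hadamard's inequality, its entries have absolute value at most $2^{3(n-1)}$.
Finally, subtract $\min r$ from all variables, which changes no weight.
\end{proof}

\paragraph{Height and depth.}
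Fix a certificate.
The \emph{height} $\hgt(C)$ of a class $C$ is its largest potential, and the states that attain it are its \emph{peaks}.
For $s\in W\setminus\{\top\}$, let $\barrier(s)$ be the largest $\lambda\ge0$ such that $s$ is not a peak of its $\lambda$-class.
The \emph{depth} of $s$ is $d(s)\defas\varphi(s)-\barrier(s)$, and $d(\top)\defas\infty$.

\paragraph{Routines.}
A \emph{routine} is a randomized program that plays actions and calls other routines, without seeing the state.
We construct routines $R_h$ for $h\in\ZZ\cup\{\infty\}$.
A \emph{fault} occurs when a call of some $R_h$ returns in a state that is outside $W$ or has depth less than $h$.
In particular, a call of $R_\infty$ without faults ends in $\top$.
We say that $R_h$ is \emph{safe} if the following holds for all $\lambda\ge0$: when started in a $\lambda$-class $C$ with $\hgt(C)\ge\lambda+h-1$, it uses only edges of weight at least $\lambda$ until the first fault.
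Without faults, such a call ends in a state $t\in C$ with
\begin{equation}
\label{eq:end}
\varphi(t)\ge\min\{\hgt(C),\lambda+h\}\,.
\end{equation}
Indeed, if $t$ is not a peak of $C$, then $\varphi(t)=\barrier(t)+d(t)\ge\lambda+h$.

The following result provides a program that makes progress from one state and does no harm from the others.

\begin{lemma}
\label{lem:escape}
Let $s$ have finite depth $h$, and suppose that safe routines $R_{h'}$ are given for all $h'\le h$.
Call an action followed by one of these routines a \emph{move}.
There is a sequence $u_s$ of at most $n-1$ moves, ending with $R_h$, with the following properties.
\begin{enumerate}
\item[(i)] Started in $s$, with probability at least $(p/n)^{n-1}$ it has a fault or ends at a potential larger than $\varphi(s)$.
\item[(ii)] Started in any $t\in W\setminus\{\top\}$ with $\varphi(t)\ge h$, it uses only edges of weight at least $\varphi(t)-h$ until the first fault. Without faults, it ends at a potential of at least $\varphi(t)$.
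\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
We follow a path from $s$ to a larger potential.
Whenever the path enters a new class, we call a routine that leads to a peak of that class.
If the play started in another state $t$, then the same calls restore enough of its potential to keep the offset $\varphi(t)-\varphi(s)$.
\end{proof}

\begin{proof}
We first prove a claim by downward induction on $\lambda\ge0$.
Let $C_1,\dots,C_g$ be distinct $(\lambda+1)$-classes other than $\{\top\}$, with an edge $(x_i,a_i,y_i)$ of weight $\lambda$ from $C_i$ to $C_{i+1}$ for each $i<g$.
Let $x_g\in C_g$.
Let $s_1\in C_1$ have the largest potential in $\bigcup_iC_i$, with $\varphi(s_1)-\lambda\le h$.
We claim that there is a sequence of $N<\sum_i|C_i|$ moves with the following properties.
\begin{enumerate}
\item[(A)] Started in $s_1$, with probability at least $(p/n)^N$ it has a fault or ends in $x_g$.
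\item[(B)] Let $\xi\ge-\lambda$ be an integer. Started in $t\in W$ with $\varphi(t)\ge\varphi(s_1)+\xi$, it uses only edges of weight at least $\lambda+\xi$ until the first fault. Without faults, it ends at a potential of at least $\varphi(x_g)+\xi$.
\end{enumerate}

If $\lambda$ exceeds all weights, then $g=1$ and $C_1$ is a singleton, so the empty sequence works.
Otherwise, for $i<g$, let the $i$-th \emph{link} be the move that plays $a_i$ and calls $R_{\hgt(C_{i+1})-\lambda}$.
From $x_i$, this action leads to $y_i$ with probability at least $p$.
By~\eqref{eq:end} at level $\lambda+1$, the call then has a fault or ends in a peak of $C_{i+1}$.
So there is a peak $s_{i+1}$ of $C_{i+1}$ such that, with probability at least $p/n$, the link started in $x_i$ has a fault or ends in $s_{i+1}$.

Since $C_i$ is strongly connected, it contains a chain of distinct $(\lambda+2)$-classes from $s_i$ to $x_i$, joined by edges of weight $\lambda+1$.
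The induction hypothesis gives a sequence of fewer than $|C_i|$ moves for this chain.
Concatenate these $g$ sequences, with the links between them.
The bound on $N$ and property (A) follow.

For (B), suppose that no fault has occurred so far, and that the $i$-th sequence starts in the $(\lambda+\xi)$-class of $t$ at a potential of at least $\varphi(s_i)+\xi$.
This holds for $i=1$.
By the induction hypothesis, the sequence uses edges of weight at least $\lambda+1+\xi$ and ends at a potential of at least $\varphi(x_i)+\xi$.
If $i<g$, then $r(a_i)=\varphi(x_i)-\lambda$, so any edge used by $a_i$ has weight at least $\lambda+\xi$.
The play is therefore still in the $(\lambda+\xi)$-class of $t$, whose height is at least $\varphi(t)\ge\hgt(C_{i+1})+\xi$.
By safety and~\eqref{eq:end}, the call in the link uses edges of weight at least $\lambda+\xi$ and ends at a potential of at least $\hgt(C_{i+1})+\xi=\varphi(s_{i+1})+\xi$.
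This proves the claim.

Now let $\lambda\defas\barrier(s)$, so that $s$ is a peak of its $(\lambda+1)$-class.
There is a directed path of edges of weight at least $\lambda$ from $s$ to a larger potential, by strong connectivity if $\lambda\ge1$ and by (C1) if $\lambda=0$.
Take a shortest chain $C_1\ni s,C_2,\dots,C_{g+1}$ of $(\lambda+1)$-classes, joined by edges $(x_i,a_i,y_i)$ of weight $\lambda$, such that $\hgt(C_{g+1})>\varphi(s)$.
Let $u_s$ be the sequence of the claim for $C_1,\dots,C_g$ and $s_1=s$, followed by $a_g$ and $R_h$.

Since $\hgt(C_{g+1})\ge\varphi(s)+1=\lambda+1+h$, property (i) follows from (A) and from~\eqref{eq:end} at level $\lambda+1$.
For (ii), apply (B) with $\xi=\varphi(t)-\varphi(s)$, so that $\lambda+\xi=\varphi(t)-h\ge0$.
As before, $a_g$ uses an edge of weight at least $\lambda+\xi$.
The final call starts in the $(\lambda+\xi)$-class of $t$, whose height is at least $\varphi(t)=\lambda+\xi+h$.
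Safety and~\eqref{eq:end} give (ii).
\end{proof}

\paragraph{Construction of the routines.}
Fix an integer $j\ge1$ and $q\in(0,1)$.
Let $h_1<\dots<h_L$ be the finite depths, so $L\le n-1$, and let $h_{L+1}\defas\infty$.
For $h\le h_1$, the routine $R_h$ does nothing.
For $h_\ell<h\le h_{\ell+1}$, it first calls $R_{h_\ell}$ and then repeats the following round.
Choose a state $s$ of depth $h_\ell$ uniformly at random, run $u_s$, and toss a coin that shows heads with probability $q$.
The routine returns after the $j$-th heads.
The next result shows in particular that Lemma~\ref{lem:escape} applies at every stage of this definition.

\begin{lemma}
\label{lem:routines}
Every routine $R_h$ is safe.
Let $\kappa\defas(p/n)^n$.
For a call started in $W$, the probability that its return is a fault while none of its inner calls has a fault is at most $2^n(2q/\kappa)^j$.
\end{lemma}

\begin{proof}
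Both statements are trivial for $h\le h_1$.
Let $h_\ell<h\le h_{\ell+1}$, and assume that the earlier routines are safe.
Start $R_h$ in a $\lambda$-class of height at least $\lambda+h-1\ge\lambda+h_\ell$, and follow it until the first fault.
The initial call uses edges of weight at least $\lambda$ and ends at a potential of at least $\lambda+h_\ell$.
By Lemma~\ref{lem:escape}(ii), no round decreases the potential, and all rounds use edges of weight at least $\lambda$.
So $R_h$ is safe.

For the second statement, take $\lambda=0$ and suppose that no inner call has a fault.
Then every round starts and ends at depth at least $h_\ell$.
We claim that a round that starts in a state $t$ with $d(t)>h_\ell$ ends in a state $t'$ with $d(t')>h_\ell$.
This is clear for $t=\top$.
Otherwise, $\lambda'\defas\varphi(t)-h_\ell$ exceeds $\barrier(t)$, so $t$ is a peak of its $\lambda'$-class.
By Lemma~\ref{lem:escape}(ii), $t'$ is a peak of the same class.
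Hence $\barrier(t')<\lambda'$ and $\varphi(t')=\varphi(t)$, which proves the claim.

The return is therefore a fault only if every round starts at depth exactly $h_\ell$.
By Lemma~\ref{lem:escape}(i), each such round has a fault or increases the potential with conditional probability at least $\kappa$.
The potential can increase fewer than $n$ times.
Given the number $K$ of rounds, the probability in question is thus at most the probability of fewer than $n$ successes in $K$ independent trials with success probability $\kappa$.
This is at most $2^n(1-\kappa/2)^K$.
Finally, $K$ is a sum of $j$ independent geometric variables with parameter $q$, so
\[
\EE\,(1-\kappa/2)^K\le\Bigl(q\sum_{i\ge1}(1-\kappa/2)^i\Bigr)^j\le(2q/\kappa)^j\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For (a), Lemmas~\ref{lem:certificate} and~\ref{lem:small} give a witness with ranks at most $8^n$.
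It agrees with the modified chain from the proof of Lemma~\ref{lem:certificate}, except with probability $O(\eps)$.
By (C1), that chain reaches $\top$ from every state within $n$ steps with probability $\Omega(\eps^{n8^n})$.
So the witness wins with probability $1-O(\eps)$ within $O(\eps^{-n8^n}\log(1/\eps))$ steps.

For (b), the policy runs $R_\infty$ with $j\defas(b+1)n$.
Its memory is the call stack, which has at most $n$ frames.
A frame stores $\ell$, the number of heads, the chosen state $s$, and a position in $u_s$.
This gives $(bn)^{O(n)}$ memory states, regardless of $q$.

Let $S_\ell$ be the largest expected number of actions and calls in a call of $R_h$ with $h\le h_\ell$, counting the call itself.
Put $B\defas2nj/q\ge4$.
Then $S_1=1$ and
\[
S_{\ell+1}\le(S_\ell+1)\bigl(1+(n-1)j/q\bigr)\le BS_\ell\,.
\]
From any memory state, each active call must finish its current round and then run at most $j/q$ further rounds in expectation.
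So the expected number of remaining actions is at most $\sum_{\ell\le L}2B^\ell\le B^n$.

By safety at level $0$, the play stays in $W$ until the first fault.
Lemma~\ref{lem:routines} and a union bound over the calls show that a fault occurs with probability at most
\[
B^n\,2^n(2q/\kappa)^j=(4nj)^n(2/\kappa)^jq^{bn}\,.
\]
Choose $q$ so that this equals $\eps/2$.
Then $q^{-n}\le(4nj)^n(2/\kappa)^{2n}(2/\eps)^{1/b}$, and so $B^n\le(bn/p)^{O(n^2)}\eps^{-1/b}$.
A run without faults ends in $\top$, and the tail bound gives the stated horizon.
\end{proof}

\subsection{Extensions}

The following result shows that the ranks in~\cite{ACSS24} cannot be made polynomial in value, even by adding polynomial memory.

\begin{corollary}
\label{cor:ranks}
Every rank policy witness with memory $m$ for $P_k$ has a rank of at least $(2^k/\sqrt m-1)/m$.
For memoryless witnesses in POMDPs with $n$ states, the largest rank needed in the worst case is $2^{\Theta(n)}$.
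\end{corollary}

\begin{proof}
Let $R$ be the largest rank.
The probability of missing the target is a rational function of $\eps$ that tends to $0$, so it is $O(\eps)$.
From each memory state from which $k+1$ can ever be played, it is played within $m$ steps with probability $\Omega(\eps^{mR})$.
Hence, for some $H=O(\eps^{-mR}\log(1/\eps))$, the probability that $k+1$ is first played at a finite time after $H$ is at most $\eps$.
This shows $\rho_m(P_k)\le mR$.
Theorem~\ref{thm:exponent} and $1+x\ge2\sqrt x$ give $\rho_m(P_k)\ge2^k/\sqrt m-1$.
The second statement follows from the case $m=1$ and Theorem~\ref{thm:general}(a).
\end{proof}

The following result justifies Table~\ref{tab:summary}.

\begin{corollary}
\label{cor:worst}
For $n\ge5$, let $\rho(n,m)$ be the supremum of $\rho_m(P)$ over the POMDPs with at most $n$ states that are limit-sure winning under memoryless policies.
\begin{enumerate}
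\item If $m\le2^{O(n)}$, then $\rho(n,m)=2^{\Theta(n)}$.
\item If $m\le n^{\gamma n}$ for a fixed $\gamma\in(0,1/2)$, then $\rho(n,m)\ge2^{\Omega(n^{1-2\gamma})}$.
\item If $m\ge n^{Cn}$ for a sufficiently large absolute constant $C$, then $\rho(n,m)=m^{-\Theta(1/n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:exponent} with $k=\lfloor(n-3)/2\rfloor$, and use $(1+x)^k\ge\max\{2^{kx},1+kx\}$ for $x=m^{-1/k}\in(0,1]$.
The upper bound in the first item is Theorem~\ref{thm:general}(a).
For the third item, write the memory bound of Theorem~\ref{thm:general}(b) as $(bn)^{C_0n}$ and take $b=\lfloor m^{1/(C_0n)}/n\rfloor$.
If $C\ge4C_0$, then $b\ge m^{1/(2C_0n)}$.
\end{proof}

\begin{remark}
In~\cite{ACSS24}, the next memory state is determined by the current memory state, the observation, and the action.
Our lower bounds and Theorem~\ref{thm:general}(a) hold unchanged in that model.
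The policy of Lemma~\ref{lem:counters} has at most two possible updates for each memory state and action.
So the equality in Theorem~\ref{thm:exponent} also holds in that model once every action of $P_k$ is duplicated.
Our proof of Theorem~\ref{thm:general}(b) uses randomized updates.
\end{remark}

\section{Conclusion and Future Work}

Limit-sure and almost-sure winning with small memory have the same decision complexity, but their controllers can differ greatly in speed.
A POMDP that is limit-sure winning under memoryless policies may force every controller with $2^{O(n)}$ memory states to take doubly exponentially many steps.
With randomized updates, $2^{\Theta(n\log n)}$ memory states are necessary and sufficient, in the worst case, to make the horizon exponent polynomial in $n$.

We leave open the exact value of $\rho_m(P_k)$ when $m$ is not a $k$-th power, and whether Theorem~\ref{thm:general}(b) holds with deterministic updates.
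It would also be useful to identify natural classes of POMDPs in which limit-sure winning is always witnessed by small ranks.

\begin{thebibliography}{BHM+26}

\bibitem[ACSS24]{ACSS24}
A.~Asadi, K.~Chatterjee, R.~Saona, and A.~Shafiee.
Limit-sure reachability for small memory policies in POMDPs is NP-complete.
arXiv:2412.00941, 2024.

\bibitem[AS87]{AS87}
D.~Aldous and L.~Shepp.
The least variable phase type distribution is Erlang.
\emph{Stochastic Models}, 3(3), 1987.

\bibitem[BHM+26]{BHMST26}
L.~Brice, T.~A. Henzinger, A.~Montaseri, A.~Shafiee, and K.~S. Thejaswini.
Limit-sure winning in team games without shared randomness.
arXiv:2610.13569, 2026.

\bibitem[CCD16]{CCD16}
K.~Chatterjee, M.~Chmel\'ik, and J.~Davies.
A symbolic SAT-based algorithm for almost-sure reachability with small strategies in POMDPs.
In \emph{AAAI}, 2016.

\bibitem[CCGK16]{CCGK16}
K.~Chatterjee, M.~Chmel\'ik, R.~Gupta, and A.~Kanodia.
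Optimal cost almost-sure reachability in POMDPs.
\emph{Artificial Intelligence}, 234, 2016. arXiv:1411.3880.

\bibitem[FGKO15]{FGKO15}
N.~Fijalkow, H.~Gimbert, E.~Kelmendi, and Y.~Oualhadj.
Deciding the value 1 problem for probabilistic leaktight automata.
\emph{Logical Methods in Computer Science}, 11(2), 2015.

\bibitem[Fij17]{Fij17}
N.~Fijalkow.
Profinite techniques for probabilistic automata and the Markov monoid algorithm.
\emph{Theoretical Computer Science}, 680, 2017.

\bibitem[FW12]{FW12}
M.~I. Freidlin and A.~D. Wentzell.
\emph{Random Perturbations of Dynamical Systems}.
Springer, third edition, 2012.

\bibitem[GO10]{GO10}
H.~Gimbert and Y.~Oualhadj.
Probabilistic automata on finite words: Decidable and undecidable problems.
In \emph{ICALP}, 2010.

\bibitem[HC70]{HC70}
M.~E. Hellman and T.~M. Cover.
Learning with finite memory.
\emph{Annals of Mathematical Statistics}, 41(3), 1970.

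\bibitem[HKM09]{HKM09}
K.~A. Hansen, M.~Kouck\'y, and P.~B. Miltersen.
Winning concurrent reachability games requires doubly-exponential patience.
In \emph{LICS}, 2009.

\bibitem[OMB+26]{OMBBV26}
B.~Olamaei, F.~Meier, C.~Budroni, P.~Bakhshinezhad, and G.~Vitagliano.
Least variable quantum counting processes.
arXiv:2608.26240, 2026.

\bibitem[Sol03]{Sol03}
E.~Solan.
Perturbations of Markov chains with applications to stochastic games.
In \emph{Stochastic Games and Applications}. Kluwer, 2003.

\bibitem[SS91]{SS91}
H.~Schneider and M.~H. Schneider.
Max-balancing weighted directed graphs and matrix scaling.
\emph{Mathematics of Operations Research}, 16(1), 1991.

\end{thebibliography}

\end{document}
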